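\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dom}{dom}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dp}{\mathcal{D}_{+}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\du}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the Exponentiated Gradient Method
with Armijo Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Li and Cevher states that the exponentiated gradient method with Armijo line search minimizes any convex loss with a locally Lipschitz gradient over the quantum density matrices.
The difficulty is that the iterates may approach a singular matrix.
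We give a short, self-contained proof that needs no estimate near such a matrix.
If the loss did not tend to its infimum, the step sizes would tend to zero while the determinants of the iterates stayed bounded away from zero; the sign of one derivative rules this out.
The proof uses neither Pinsker's inequality nor a descent lemma.
It also removes the Lipschitz hypothesis: differentiability at the non-singular density matrices is enough.
\end{abstract}

\section{Introduction}

\subsection{Problem Formulation}

We study the convex program
\[
f^\star := \inf \{ f(\rho) \mid \rho \in \D \}, \qquad
\D := \{ \rho \in \mathbb{C}^{d \times d} \mid \rho = \rho^H,\ \rho \geq 0,\ \tr \rho = 1 \},
\]
for a convex loss $f \colon \D \to \mathbb{R} \cup \{ +\infty \}$.
Let $\Dp$ be the set of non-singular matrices in $\D$, and let $f'$ be the gradient of $f$.
For $\rho \in \Dp$ and $t \in \mathbb{R}$, put
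\begin{equation}
\rho(t) := \frac{\exp [ \log \rho - t f'(\rho) ]}{\tr \exp [ \log \rho - t f'(\rho) ]} . \label{eq_curve}
\end{equation}
The exponentiated gradient (EG) method \cite{KW,TRW} moves from $\rho_k$ to $\rho_k(\alpha_k)$ for a step size $\alpha_k > 0$.
Given $\tau \in (0,1)$, call a step size $t$ \emph{accepted at $\rho$} if
\begin{equation}
f(\rho(t)) \leq f(\rho) + \tau \ip{f'(\rho)}{\rho(t) - \rho} . \label{eq_armijo}
\end{equation}
Armijo line search shrinks a trial step size until it is accepted; see Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{The EG method with Armijo line search}
\label{alg}
\begin{algorithmic}[1]
\Require $\rho_0 \in \Dp$, $\alpha > 0$, and $r, \tau \in (0,1)$
\For{$k = 0, 1, 2, \ldots$}
\State $\alpha_k \gets$ the first of $\alpha, r\alpha, r^2\alpha, \ldots$ that is accepted at $\rho_k$
\State $\rho_{k+1} \gets \rho_k(\alpha_k)$
\EndFor
\end{algorithmic}
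\end{algorithm}

\subsection{Motivation} \label{sec_motivation}

Maximum-likelihood quantum state estimation leads to the loss $-\sum_i \log \tr (M_i \rho)$ with $M_i \geq 0$, whose gradient can be unbounded on $\Dp$.
To cover such losses, Li and Cevher \cite[Theorem~1]{LC17} stated that all limit points of Algorithm~\ref{alg} are minimizers, provided that $f'$ is Lipschitz near each point of $\dom f \supseteq \Dp$.
Their argument rests on a local refinement of the Peierls--Bogoliubov inequality.

The simplest earlier proof that we know of is due to Li, Riofr\'{\i}o, and Cevher \cite{LRC}, and is also sketched in \cite[Section~3.3]{LC19}.
For the EG method, it consists of four parts.
\begin{enumerate}
\item[(a)] The matrix $\rho(t)$ is identified with the solution of an entropic proximal problem. This gives a descent inequality and a fixed-point description of the minimizers.
\item[(b)] The descent lemma and the quantum Pinsker inequality bound the linearization error of $f$, locally, by a multiple of the relative entropy.
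\item[(c)] That bound is used to show that each line search stops, and again to bound the step sizes from below near a possibly singular limit point.
\item[(d)] A telescoping argument of Auslender and Teboulle \cite{AT} gives $f(\rho_k) \to f^\star$.
\end{enumerate}
The estimates in (a)--(c) are designed to remain valid up to the boundary of $\D$.
We show that the boundary can be avoided.

\subsection{Our Contribution}

We prove the theorem of \cite{LC17} in the following stronger form.

\begin{theorem} \label{thm_main}
Let $f \colon \D \to \mathbb{R} \cup \{+\infty\}$ be convex, and let it be finite and continuously differentiable on $\Dp$.
Then Algorithm~\ref{alg} has these properties.
\begin{enumerate}
\item Each line search stops after finitely many trials.
\item All iterates belong to $\Dp$.
\item The values $f(\rho_k)$ are non-increasing.
\item The iterates have a limit point in $\D$.
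\item The values $f(\rho_k)$ tend to $f^\star$. Hence, if $f$ is continuous, or merely lower semi-continuous, on $\D$, then all limit points are minimizers.
\end{enumerate}
\end{theorem}

\begin{remark}
The losses of \cite{LC17} satisfy every hypothesis above.
In particular, they are continuous as extended-valued functions, which is how \cite[Section~2.3]{LC17} excludes limit points outside $\dom f$.
Some such convention is needed for a minimizer to exist: consider a non-constant linear function on $\Dp$, extended by $+\infty$.
\end{remark}

Our proof keeps part (d), which takes one display.
It drops (a) and (b), and replaces (c) by computing the sign of a derivative at a single non-singular matrix.
This is possible because we carry out (d) with a \emph{non-singular} comparison point $\sigma$, for which the telescoping quantity $-\tr(\sigma \log \rho_k)$ is a barrier for $\Dp$.
The same device was used by You, Cheng, and Li \cite{YCL} for a Polyak-type step size; Section~\ref{sec_history} gives further attributions.

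\subsection{Notations}

Hermitian matrices carry the real inner product $\ip{X}{Y} := \tr(XY)$ and its norm $\Vert \cdot \Vert_F$.
We write $I$ for the identity and $\lambda_{\min}$ for the least eigenvalue.

The set $\Dp$ is open in the affine space of Hermitian matrices of trace one, and differentiability refers to that space.
Thus $f'$ is a continuous Hermitian-valued map on $\Dp$, and $\ip{f'(\rho)}{V}$ is the derivative of $f$ at $\rho$ in a traceless Hermitian direction $V$.
Convexity gives
\begin{equation}
f(\sigma) \geq f(\rho) + \ip{f'(\rho)}{\sigma - \rho}, \qquad \rho, \sigma \in \Dp . \label{eq_convex}
\end{equation}
In \cite{LC17}, this inequality is the definition of $f'$.
A continuous $f'$ satisfying it is a gradient in our sense, because the two sides of \eqref{eq_convex} then differ by at most $\ip{f'(\sigma) - f'(\rho)}{\sigma - \rho} = o(\Vert \sigma - \rho \Vert_F)$.

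\section{Proof of Theorem \ref{thm_main}}

Section~\ref{sec_prelim} recalls two textbook facts about the matrix logarithm and derives an inequality for one EG step.
Section~\ref{sec_local} treats the line search.
Section~\ref{sec_main_proof} proves the five statements.

\subsection{Preliminaries} \label{sec_prelim}

The matrix exponential is smooth, and so is the logarithm on positive definite matrices.
Let $J_X$ denote the derivative of the logarithm at $X$.

\begin{lemma} \label{lem_log}
Let $X, Y \in \Dp$, and let $V \neq 0$ be Hermitian. Then
\begin{enumerate}
\item[(i)] $\ip{X}{\log X - \log Y} \geq 0$ (Klein's inequality);
\item[(ii)] $\ip{J_X(V)}{V} > 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take orthonormal eigenbases $(u_i)$ of $X$ and $(v_j)$ of $Y$, with eigenvalues $x_i$ and $y_j$.
The left-hand side equals
\[
\sum_{i,j} | u_i^H v_j |^2 \, x_i \log \frac{x_i}{y_j}
\geq \sum_{i,j} | u_i^H v_j |^2 (x_i - y_j) = \tr X - \tr Y = 0 .
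\]
(ii) Let $R_s := (X + sI)^{-1}$.
Differentiating $\log X = \int_0^\infty [ (1+s)^{-1} I - R_s ] \, \du s$ gives $J_X(V) = \int_0^\infty R_s V R_s \, \du s$.
Hence $\ip{J_X(V)}{V} = \int_0^\infty \Vert R_s^{1/2} V R_s^{1/2} \Vert_F^2 \, \du s > 0$.
\end{proof}

Taking logarithms in \eqref{eq_curve} gives
\begin{equation}
\log \rho(t) - \log \rho = - t f'(\rho) - c(t) I , \label{eq_log}
\end{equation}
where $c$ is a smooth real function depending on $\rho$.
The last term disappears when paired with a traceless matrix.

\begin{lemma} \label{lem_step}
For $\rho, \sigma \in \Dp$ and $t > 0$,
\[
t \ip{f'(\rho)}{\rho(t) - \sigma} \leq \ip{\sigma}{\log \rho(t) - \log \rho} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq_log}, the left-hand side equals $\ip{\sigma - \rho(t)}{\log \rho(t) - \log \rho}$.
Now apply Lemma~\ref{lem_log}(i) with $X = \rho(t)$ and $Y = \rho$.
\end{proof}

\subsection{A Local Acceptance Property} \label{sec_local}

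The next result is all that we need to know about the line search.

\begin{proposition} \label{prop_local}
Let $\bar\rho \in \Dp$, and suppose that $f'(\bar\rho)$ is not a multiple of $I$.
Then there are a neighborhood $U \subseteq \Dp$ of $\bar\rho$ and an $\varepsilon > 0$ such that every $t \in (0, \varepsilon]$ is accepted at every $\rho \in U$.
\end{proposition}

\begin{proof}
Let $F(\rho, t)$ be the left-hand side of \eqref{eq_armijo} minus the right-hand side.
Then $F(\rho, 0) = 0$ and
\[
\partial_t F(\rho, t) = \ip{f'(\rho(t)) - \tau f'(\rho)}{\partial_t \rho(t)} .
\]
This derivative is jointly continuous in $(\rho, t)$, because $f'$ is continuous and $\rho(t)$ is a smooth function of $\log \rho - t f'(\rho)$.

Let $V := \partial_t \bar\rho(t) |_{t=0}$, a traceless Hermitian matrix.
Differentiating \eqref{eq_log} at $t = 0$ gives
\[
J_{\bar\rho}(V) = - f'(\bar\rho) - c'(0) I .
\]
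The right-hand side is non-zero by hypothesis, so $V \neq 0$.
By Lemma~\ref{lem_log}(ii),
\[
\partial_t F(\bar\rho, 0) = (1 - \tau) \ip{f'(\bar\rho)}{V} = - (1 - \tau) \ip{J_{\bar\rho}(V)}{V} < 0 .
\]
By continuity, $\partial_t F < 0$ on $U \times [0, \varepsilon]$ for some $U$ and $\varepsilon$.
Integrating in $t$ gives $F \leq 0$ on that set.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}} \label{sec_main_proof}

\paragraph{Proof of Statements 1 and 2}
Suppose that $\rho_k \in \Dp$.
If $f'(\rho_k)$ is a multiple of $I$, then $\rho_k(\alpha) = \rho_k$, and the first trial is accepted.
Otherwise, all small step sizes are accepted by Proposition~\ref{prop_local}.
In both cases $\rho_{k+1}$ is defined, and it lies in $\Dp$ by \eqref{eq_curve}.
Both statements follow by induction.

\paragraph{Proof of Statement 3}
Take $\sigma = \rho = \rho_k$ and $t = \alpha_k$ in Lemma~\ref{lem_step}.
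The right-hand side is non-positive by Lemma~\ref{lem_log}(i).
Together with \eqref{eq_armijo}, this gives
\begin{equation}
0 \leq \tau \ip{f'(\rho_k)}{\rho_k - \rho_{k+1}} \leq f(\rho_k) - f(\rho_{k+1}) . \label{eq_descent}
\end{equation}

\paragraph{Proof of Statement 4}
The set $\D$ is compact.

\paragraph{Proof of Statement 5}
Suppose, for a contradiction, that $\ell := \lim_k f(\rho_k) > f^\star$.
Choose $\sigma \in \D$ with $f(\sigma) < \ell$.
By convexity, this inequality survives replacing $\sigma$ by $(1-s)\sigma + s\rho_0$ for a small $s > 0$, so we may assume that $\sigma \in \Dp$.
With $\delta := \ell - f(\sigma) > 0$, inequality \eqref{eq_convex} gives
\begin{equation}
\ip{f'(\rho_k)}{\rho_k - \sigma} \geq \delta \quad \text{for all } k . \label{eq_gap}
\end{equation}
Define
\[
E_k := \frac{\alpha}{\tau} \left[ f(\rho_k) - \ell \right] - \ip{\sigma}{\log \rho_k} .
\]
Since $f(\rho_k) \geq \ell$, $-\log \rho_k \geq 0$, and $\sigma \geq \lambda_{\min}(\sigma) I$, we have
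\begin{equation}
E_k \geq - \lambda_{\min}(\sigma) \log \det \rho_k \geq 0 . \label{eq_barrier}
\end{equation}
By \eqref{eq_gap}, then \eqref{eq_descent}, the bound $\alpha_k \leq \alpha$, and Lemma~\ref{lem_step},
\begin{equation}
\begin{aligned}
\delta \alpha_k
&\leq \alpha_k \ip{f'(\rho_k)}{\rho_k - \rho_{k+1}} + \alpha_k \ip{f'(\rho_k)}{\rho_{k+1} - \sigma} \\
&\leq \frac{\alpha}{\tau} \left[ f(\rho_k) - f(\rho_{k+1}) \right] + \ip{\sigma}{\log \rho_{k+1} - \log \rho_k}
= E_k - E_{k+1} .
\end{aligned}
\label{eq_telescope}
\end{equation}
Thus $(E_k)$ is decreasing and non-negative, and \eqref{eq_telescope} and \eqref{eq_barrier} yield
\[
\alpha_k \to 0 \qquad \text{and} \qquad \det \rho_k \geq \exp \left[ - E_0 / \lambda_{\min}(\sigma) \right] > 0 .
\]

Let $\bar\rho$ be a limit point of the iterates.
It is non-singular by the determinant bound.
Passing to the limit in \eqref{eq_gap} gives $\ip{f'(\bar\rho)}{\bar\rho - \sigma} \geq \delta$, so $f'(\bar\rho)$ is not a multiple of $I$.
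Take $U$ and $\varepsilon$ from Proposition~\ref{prop_local}.
For each of the infinitely many $k$ with $\rho_k \in U$, either $\alpha_k = \alpha$, or the trial $\alpha_k / r$ was rejected and so $\alpha_k > r \varepsilon$.
This contradicts $\alpha_k \to 0$.

Hence $f(\rho_k) \to f^\star$.
If $f$ is lower semi-continuous, every limit point $\bar\rho$ satisfies $f(\bar\rho) \leq \lim_k f(\rho_k) = f^\star$ and is therefore a minimizer. \qed

\section{A Historical Remark} \label{sec_history}

The line search goes back to Armijo \cite{Armijo}, and the test \eqref{eq_armijo} to Bertsekas \cite{Bertsekas}.
Proposition~\ref{prop_local} adapts the classical reasoning for backtracking along a smooth descent curve (see, e.g., \cite[Chapter~4]{AMS}).
Lemma~\ref{lem_step} is the usual three-point inequality of mirror descent, and \eqref{eq_telescope} is the estimate of Auslender and Teboulle \cite[Theorem~4.1]{AT}, also used in \cite{LRC}.

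The bound \eqref{eq_barrier} is an explicit instance of a fact proved by Bauschke and Borwein \cite[Theorem~3.8]{BB}: the Bregman distance of a Legendre function, from a fixed interior point, blows up at the boundary.
You, Cheng, and Li \cite[proof of Theorem~5.3]{YCL} used this fact inside a proof by contradiction, as we do, to bound the gradients along mirror descent with a Polyak-type step size.
Ou, Latafat, and Themelis \cite{OLT} also draw on it, for other step size rules and under relative smoothness on compact subsets of the interior.
Our contribution is to combine it with Proposition~\ref{prop_local}, which frees the analysis of the Armijo rule from all smoothness and strong convexity estimates.

The original argument handles singular limit points through the last lemma of \cite[Section~2.3]{LC17}.
That lemma asserts $\min_{\sigma \in \D} \ip{f'(\rho)}{\sigma - \rho} \geq - t^{-1} D(\rho(t), \rho)$ for all $\rho \in \Dp$ and $t > 0$, where $D$ is the relative entropy.
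It cannot hold as stated: the right-hand side tends to zero with $t$, so every $\rho \in \Dp$ would be a minimizer.

In their later paper \cite{LC19}, Li and Cevher obtain $f(\rho_k) \to f^\star$ for losses differentiable on $\Dp$ when the iterates have a non-singular limit point, using a self-concordance-type property of the log-partition function.
In Section~3.3 of its arXiv version, they ask whether that condition can be removed, and conjecture that convergence can fail without a locally Lipschitz gradient.
A differentiable convex function on an open convex set is continuously differentiable \cite[Corollary~25.5.1]{Rockafellar}, and adding multiples of $I$ to $f'$ does not change Algorithm~\ref{alg}.
Theorem~\ref{thm_main} therefore applies in their setting: the condition can be removed, and the conjectured failure does not occur.

\end{document}
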